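# The advent of Zipfian laws in two models of least-cost vocabulary learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zipf's law for word frequencies has been attributed to the minimization of a cost $\Omega=-\lambda I+(1-\lambda)H$, where $I$ is the mutual information between words and meanings and $H$ is the entropy of words. However, typical minima of this cost are not Zipfian. Carrera-Casado and Ferrer-i-Cancho used the same cost, in a model with a parameter $\phi\ge0$, to predict how a single new word is interpreted, taking Zipf's law as an input. Here the decision is repeated word after word, and we prove that the law is its output.

We treat two learners on a continuous space of meanings. The first may give a new word any set of meanings and may start from any lexicon. It is analyzed in the models where the weight of a link ignores the degree of its meaning. The second chooses only how broad the word is, receives its meanings at random, and starts from a large random lexicon. It is analyzed in the whole family, including the model of those authors. For $\lambda>\lambda_c=(\phi+1)/(\phi+2)$, both learners produce a rank-frequency law with exponent $\alpha=\lambda/[(\phi+3)\lambda-(\phi+1)]$, which tends to 1 at $\lambda_c$. If they maximize $I/H$ instead, from a sufficiently rich lexicon, they approach the critical point with no tuning, and the exponent is exactly 1 up to a slowly varying factor. For the first learner with fixed $\lambda>\lambda_c$, we also prove two-sided power-law bounds for finitely many meanings.

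**Keywords:** vocabulary learning · Zipfian laws · information theory · self-organization · quantitative linguistics

## 1 Introduction

A sign system binds forms, such as words or gestures, to counterparts, such as meanings. The bindings make up a bipartite graph, and in human languages that graph has stable statistical properties. Let $f$ be the frequency of the word of rank $i$ and $\mu$ its number of meanings. Zipf (1945, 1949) proposed

$$f\propto i^{-\alpha},\qquad \mu\propto i^{-\gamma},\qquad \mu\propto f^{\delta},\tag{1}$$

with $\alpha\approx1$ and $\gamma\approx\delta\approx1/2$. These are the rank-frequency law, the law of meaning distribution and the meaning-frequency law. He attributed them to least effort.

### 1.1 A family of optimization models

Ferrer-i-Cancho and Solé (2003) and Ferrer-i-Cancho (2005) made least effort precise. In their models, probabilities are computed from the graph, and the graph is shaped by the cost

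$$\Omega=-\lambda I+(1-\lambda)H.\tag{2}$$

Their simulations suggested that the rank-frequency law appears at a critical value of $\lambda$. Ferrer-i-Cancho (2018) calls the claim that minimizing $\Omega$ causes the law the *strong hypothesis*, and suggests that the tuning might come from self-organization.

Exact analyses have been unfavorable to the hypothesis. In the original models, the global minima use a single form for $\lambda<1/2$ and equally likely forms for $\lambda>1/2$ (Ferrer-i-Cancho and Díaz-Guilera 2007). At $\lambda=1/2$, typical minima do not follow a power law, and the Zipfian ones are a vanishing fraction (Prokopenko et al. 2010; Dickman et al. 2012). Dickman et al. concluded that the model does not explain the law, while leaving open that languages might never reach the minimum.

Related derivations use other ingredients. Mandelbrot (1953) and Salge et al. (2015) give each form an external cost that is logarithmic in its rank. Simon (1955) assumes that words are reused in proportion to their frequency. Two works are closer to ours. Corominas-Murtra et al. (2011) grow a code one signal at a time, preserving the ratios of the old probabilities, but they prescribe the growth rate of its entropy. Manin (2008) covers a semantic space with layers of ever narrower words, which he obtains in simulations from competition between synonyms, with no cost function.

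A different use of $\Omega$ comes from vocabulary learning. Children tend to attach a new word to a meaning that has no word yet (Markman and Wachtel 1988). Ferrer-i-Cancho (2017) showed that this choice minimizes $\Omega$ when the number of links of the new word is given. Carrera-Casado and Ferrer-i-Cancho (2021) adopted the general hypothesis that a learner takes the interpretation of least resulting cost. They studied it in a model whose parameter $\phi$ controls $\delta$ (Ferrer-i-Cancho and Vitevitch 2018). Their analysis concerns one decision. For a realistic lexicon they postulate a power law, with $\alpha$, $\lambda$ and $\phi$ as unrelated parameters.

### 1.2 Overview of the present article

We ask what lexicon results when that hypothesis governs every new word, including how broad the word is. Earlier links are never revised and no cost is added to Eq. 2.

We consider two learners. The *free learner* chooses among all sets of counterparts. We solve it when the weight of a link depends only on the degree of its form. The *sampling learner* chooses only the breadth of the new form. We solve it in the whole family, starting from a large random lexicon. On a continuous space of counterparts, both have a phase transition at $\lambda_c$, and above it both produce Eq. 1, where

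$$\lambda_c=\frac{\phi+1}{\phi+2},\qquad \alpha=\frac{\lambda}{(\phi+3)\lambda-(\phi+1)},\qquad \gamma=\frac{\alpha}{\phi+1},\qquad \delta=\frac1{\phi+1}.\tag{3}$$

The value of $\delta$ is the one for which the model was designed. The new facts are that the first two laws hold at all, and the values of their exponents. We also remove $\lambda$: a learner that maximizes $I/H$, starting from a sufficiently rich lexicon, reaches $\alpha=1$.

Section 2 defines the model, Section 3 states the theorems and Section 4 discusses them. The proofs are in Appendices A and B.

## 2 The mathematical model

We keep the terms *skeleton* and *flesh* of Carrera-Casado and Ferrer-i-Cancho (2021). Logarithms are natural.

**Skeleton.** The set $R$ of counterparts is either a set of $m$ points or the interval $[0,1]$, which idealizes a very large $m$. We write $\mathbb E$ for the uniform average over $R$. Form $s_i$ is linked to a set $A_i\subseteq R$ with indicator $a_i$. Its *breadth* is $x_i=\mathbb E a_i$. For finite $R$ this is $\mu_i/m$, where $\mu_i$ is its degree. The degree of a counterpart is $\omega(r)=\sum_i a_i(r)$. Forms of breadth zero are ignored in all sums.

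**Flesh.** For $\phi\ge0$ and real $\psi$, the joint probability (a density if $R=[0,1]$) is

$$p(s_i,r)\propto a_i(r)\,x_i^{\phi}\,\omega(r)^{\psi},\tag{4}$$

and is zero where $a_i(r)=0$. The exponent $\psi$ lets us treat several published models together.

| $(\phi,\psi)$ | Model |
|---|---|
| $(0,-1)$ | equally likely linked counterparts (Ferrer-i-Cancho and Solé 2003) |
| $(0,0)$ | equally likely links (Ferrer-i-Cancho 2005, 2017) |
| $(1,0)$ | the minimalist model of Ferrer-i-Cancho and Vitevitch (2018) |
| $(\phi,\phi)$ | the model of Carrera-Casado and Ferrer-i-Cancho (2021) |

**Options.** Learning starts from a *seed* of $n_0\ge1$ forms of positive breadth. New forms then arrive one at a time.

- The *free learner* may link the new form to any measurable set, or to any nonempty set if $R$ is finite.
- The *sampling learner*, defined on $[0,1]$, may choose any breadth $x\in[0,1]$. The form then receives a set of measure $x$ that is independent of the earlier sets. This is the continuous version of linking it to each counterpart with probability $x$.

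**Criteria.** Options are compared through the resulting values of $H=H(S)$ and $I=I(S,R)$.

- Under the *fixed-weight criterion*, the learner minimizes $\Omega$ for a constant $\lambda\in(0,1]$.
- Under the *efficiency criterion*, it maximizes $I/H$, the information conveyed per unit of entropy. Optimizing information per unit of cost is an idea of Mandelbrot (1953).

A best option exists, because the entropies depend continuously on how much the new set takes from each of the finitely many cells generated by the old sets. Ties may be broken in any way.

### 2.1 Two settings

Put $k=\phi+1$ and

$$u_i=x_i^{k},\qquad w=\sum_i u_i,\qquad v=\log w,\qquad \ell=-\frac1w\sum_i u_i\log u_i\ \ge0.\tag{5}$$

The theorems cover the following settings.

**(F)** The learner is free, $\psi=0$, and the seed is arbitrary.

**(S)** The learner is sampling and $\psi$ is arbitrary. The seed consists of mutually independent sets and satisfies $w\ge w_*$ and $\ell\le\log w$. Here $w_*$ is a sufficiently large constant that depends only on $\phi$, $\psi$ and, if the weight is fixed, $\lambda$.

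For instance, $n_0$ independent sets of any common breadth $x_0>0$ satisfy (S) when $n_0$ is large. This is the continuous version of a random initial matrix.

### 2.2 The surprisal of a new form

Define $V=H-kI$ and $\kappa=1-k(1-\lambda)/\lambda\le1$. Then

$$\Omega=\frac{\lambda}{k}\,(V-\kappa H).\tag{6}$$

Thus $\lambda>\lambda_c$ is equivalent to $\kappa>0$, and the exponent in Eq. 3 is $\alpha=1/(1+\kappa)$.

The distribution $\pi_i=u_i/w$ has entropy $H^*=v+\ell$. It equals the distribution of forms in (F) and approximates it in (S). Let primes denote values after adding a form of breadth $x$, and put

$$u=x^k,\qquad q=u/w,\qquad z=u/w'.$$

The *excess surprisal* of the new form is $\sigma=-\log z-H^{*\prime}$. From $\ell'=(1-z)\ell-z\log u$ we get

$$\sigma=-\log u-\ell'=(1-z)(-\log u-\ell),\qquad \ell'-\ell=q\sigma.\tag{7}$$

In outline, the argument is as follows. A small increase of $u$ raises $V$ at a rate close to $1/w'$ and raises $H$ at a rate close to $\sigma/w'$. The best form therefore has $\sigma\approx1/\kappa$. By Eq. 7, $\ell$ then grows like $v/\kappa$, so each new form adds about $w^{-1/\kappa}$ to $w$, up to a constant factor. This forces a power law.

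## 3 Results

A subscript $n$ refers to the skeleton with $n$ forms. Asymptotic statements involving both $i$ and $n$ hold as $i\to\infty$, uniformly in $n\ge i$.

### 3.1 The weight is fixed

**Theorem 1.** *Let $R=[0,1]$. Assume (F) or (S), and the fixed-weight criterion. Define $\lambda_c$, $\alpha$ and $\gamma$ by Eq. 3.*

*(a) If $\lambda\le\lambda_c$, then $\sum_i u_i<\infty$, and $p_n(s_i)$ lies between two positive constant multiples of $u_i$. In particular, every form of the seed keeps a probability bounded away from zero.*

*(b) If $\lambda>\lambda_c$, every form receives positive breadth, and for some constant $C>0$,*

$$p_n(s_i)\sim(1-\alpha)\,n^{\alpha-1}\,i^{-\alpha},\qquad x_i\sim C\,i^{-\gamma}.$$

*The frequency rank of $s_i$ is $(1+o(1))\,i$, and $I_n/H_n\to\gamma$.*

In (b), the asymptotic formula for $p_n(s_i)$ is the same for both learners, all admissible seeds and, in (S), all $\psi$. The exponent rises from $1/2$ at $\lambda=1$ towards $1$ as $\lambda$ decreases to $\lambda_c$.

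For $\phi=0$ we have $\alpha=\lambda/(3\lambda-1)$, and the transition is at the classical value $1/2$. For $\phi=1$ we have $\alpha=\lambda/(4\lambda-2)$, and the transition is at $2/3$. There, $(\alpha,\gamma,\delta)$ tends to Zipf's values $(1,1/2,1/2)$.

### 3.2 The weight tunes itself

A learner that maximizes $I/H$ also minimizes $\Omega$ at step $n$, with the weight $\lambda_n=H_n/(H_n+I_n)$ (Appendix A.1). The lexicon thus sets its own weight. Recall that $L$ is *slowly varying* if $L(\lfloor bi\rfloor)/L(i)\to1$ for every $b>0$.

**Theorem 2.** *Let $R=[0,1]$. Assume either (S), or (F) with a seed satisfying $w>1$. Under the efficiency criterion, $\lambda_n$ is non-increasing and tends to $\lambda_c$. Every form receives positive breadth, and there is a slowly varying $L$ such that*

$$p_n(s_i)\sim\frac1{w_n}\,\frac{L(i)}{i},\qquad x_i=\left(\frac{L(i)}{i}\right)^{1/(\phi+1)}.$$

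*The frequency rank of $s_i$ is $(1+o(1))\,i$. Moreover,*

$$\log L(i)\sim\frac{\log i}{\log\log i},\qquad 1-(\phi+1)\frac{I_n}{H_n}\sim\frac1{\log\log n}.$$

Hence $\alpha=1$ for every $\phi$, and $\phi=1$ gives all three of Zipf's exponents.

When $\phi=0$, the condition $w>1$ says that counterparts have more than one form on average. Some such condition is needed. For $\phi=0$, every skeleton with at least two forms and no synonyms has $I/H=1$, so the criterion cannot distinguish among them.

### 3.3 The number of counterparts is finite

**Theorem 3.** *Assume (F) and the fixed-weight criterion with $\lambda>\lambda_c$. Let $R$ have $m$ points, and let the seed have $n_0$ forms, each of breadth at least $x_0>0$. There is a constant $C=C(\phi,\lambda,n_0,x_0)$, independent of $m$, such that*

$$C^{-1}\,m\,i^{-\gamma}\le\mu_i\le C\,m\,i^{-\gamma}\qquad\text{for all }1\le i\le m^{1/\gamma}/C.$$

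Since $p(s_i)\propto\mu_i^{\phi+1}$, frequencies decay as $i^{-\alpha}$ in that range, up to constant factors. The range has the largest possible order, because at its end the forms have a bounded number of counterparts.

## 4 Discussion

### 4.1 Vocabulary learning

The theorems are compatible with the negative results on the minima of $\Omega$. A global optimizer may discard the broad words acquired early. A learner keeps them and fits each new word around them. That constraint is enough for Eq. 2 to generate a power law, so the strong hypothesis holds for these two learners.

The free learner obeys a graded form of mutual exclusivity: it always takes the least probable counterparts, beginning with the unlinked ones (Lemma 1). In Theorems 1(b) and 2, unlinked counterparts run out after finitely many words, and the power law develops afterwards. The sampling learner has no such bias and reaches the same exponent. The exponent is therefore fixed by the choice of breadth.

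### 4.2 Novel predictions

Carrera-Casado and Ferrer-i-Cancho (2021) call for methods to estimate $\phi$ and $\lambda$. For a lexicon grown as in Theorem 1(b), both follow from observable exponents:

$$\phi=\frac1\delta-1,\qquad \lambda=\frac{1}{1+\delta\,(2-1/\alpha)}.$$

Such a lexicon has $\lambda>1/2$, whereas work on static minima pointed to $\lambda\le1/2$. The model also predicts that order of acquisition and frequency rank agree asymptotically, in line with Zipf's (1949) observation that frequent words tend to be old.

### 4.3 Limitations

We have not solved the free learner for $\psi\ne0$. In particular, the flesh with $\psi=\phi>0$ is covered only for the sampling learner. When $\psi\neq0$, a free learner can reweight old links selectively, and our estimates do not control that effect.

The exponents obtained never exceed 1, and the approach to the limit can be slow. For example, let $\phi=\psi=0$ and let the seed be one form of breadth 1. The derivative of $V-\kappa H$ in the breadth $x$ of the second form is $(\log4+\kappa\log x)/(1+x)^2$. That form thus has breadth $4^{-1/\kappa}$, which is tiny near $\lambda_c$. Finally, the model has no forgetting, and we have not tested it against data.

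## Appendix A. The mathematical model in detail

Section A.1 computes the entropies. Sections A.2 and A.3 determine the excess surprisal of the form chosen by each learner.

### A.1 Probabilities and entropies

Let $\Lambda(y)=y\log y$, and let $h$ be the binary entropy function. Put

$$W=\sum_i a_ix_i^\phi,\qquad Y=\frac Ww,\qquad \theta_i=\mathbb E[\omega^\psi\mid a_i=1],\qquad T=\sum_i\pi_i\theta_i,\qquad\rho_i=\frac{\theta_i}{T}.$$

Then $\mathbb EY=1$. By Eq. 4, $p(s_i)=\pi_i\rho_i$ and $p(s_i\mid r)=a_ix_i^\phi/W$. Counterparts have density $\omega^\psi Y/T$ with respect to the uniform measure. Products of $\omega^\psi$ with a quantity that vanishes on $\{\omega=0\}$ are taken to be zero there. Define

$$K=\sum_i\pi_i\Lambda(\rho_i),\qquad G=\sum_i\pi_i(\rho_i-1)\log\frac1{\pi_i},\qquad D=\frac{\mathbb E[\omega^\psi\Lambda(Y)]}{T}.$$

We have $H(S\mid R)=v+D-\frac\phi k\sum_ip(s_i)\log u_i$ and $-\sum_ip(s_i)\log u_i=H+K-v$. Since $V=kH(S\mid R)-\phi H$, it follows that

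$$H=H^*+G-K,\qquad V=v+\phi K+kD.\tag{8}$$

The efficiency criterion reduces to a linear one by a standard device (Dinkelbach 1967). The seeds of Theorem 2 have at least two forms, so $H>0$. Maximizing $I/H$ is the same as minimizing $V/H$. Let $\kappa'=V'/H'\le1$ be the minimum. Every option satisfies $V-\kappa'H\ge0$, with equality for the chosen one. Hence **the chosen option minimizes $V-\kappa'H$**.

By Eq. 6, the corresponding weight is $\lambda'=H'/(H'+I')$. It cannot increase from step to step, because breadth zero is always an option.

### A.2 The free learner

In (F) we have $\rho_i=1$, so $H=H^*$ and $V=v+kD$. Here $D=\mathbb E\Lambda(Y)\ge0$ by Jensen's inequality. Null sets are ignored. Call a set *low* if no value of $W$ on it exceeds a value of $W$ outside it. The first assertion below extends an argument of Ferrer-i-Cancho (2017).

**Lemma 1.** *Under either criterion the chosen set is low. At all times $|W-w|\le n_0$, and this bound would also hold after adding any low set.*

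*Proof.* Among sets $A$ of a given breadth $x>0$, $H'$ is constant, and $V'$ is an increasing affine function of

$$\mathbb E\big[1_A\,(\Lambda(W+x^\phi)-\Lambda(W))\big].$$

The difference in parentheses is strictly increasing in $W$, so every best set is low.

Adding a low set raises the smallest values of $W$ by $x^\phi\le1$. The oscillation $\max W-\min W$ therefore becomes at most the larger of 1 and its old value. It is at most $n_0$ for the seed, and $\mathbb EW=w$. ∎

Write $\sigma(y)=\frac{w}{w+y}(-\log y-\ell)$, so that $\sigma=\sigma(u)$ by Eq. 7.

**Lemma 2.** *Suppose that the chosen form minimizes $V-\kappa H$ with $\kappa>0$. Let $\tilde x$ be another available breadth and $\tilde u=\tilde x^k$. If $\tilde u>u$, some $y\in(u,\tilde u)$ satisfies*

$$\kappa\,\sigma(y)\le1+kn_0/w.\tag{9}$$

*If $\tilde u<u$ and $w\ge2n_0$, some $y\in(\tilde u,u)$ satisfies*

$$\kappa\,\sigma(y)\ge1-3kn_0/w.\tag{10}$$

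*If $R=[0,1]$, then $u>0$, Eq. 9 holds at $y=u$, and so does Eq. 10 when $w\ge2n_0$.*

*Proof.* Take a low set of breadth $\tilde x$ that contains the chosen set or is contained in it. The two options give two new functions $W'$, one pointwise above the other. For $y$ between $u$ and $\tilde u$, let $W_y$ be their convex combination with mean $w+y$. Then $g=dW_y/dy$ satisfies $g\ge0$ and $\mathbb Eg=1$. By Lemma 1, $Y_y=W_y/(w+y)$ satisfies $|Y_y-1|\le n_0/w$.

The functions

$$V(y)=\log(w+y)+k\,\mathbb E\Lambda(Y_y),\qquad H(y)=\log(w+y)+\frac{w\ell-y\log y}{w+y}$$

agree at the endpoints with the values for the two options. In between,

$$(w+y)\frac{dV}{dy}=1+k\,\mathbb E[g\log Y_y]-k\,\mathbb E\Lambda(Y_y),\qquad (w+y)\frac{dH}{dy}=\sigma(y).$$

We have $\log Y_y\le n_0/w$ and $0\le\mathbb E\Lambda(Y_y)\le n_0/w$. If $w\ge2n_0$, also $\log Y_y\ge-2n_0/w$. The value of $V-\kappa H$ at $u$ is at most its value at $\tilde u$, so the mean value theorem gives Eqs. 9 and 10.

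Now let $R=[0,1]$. Since $\sigma(y)\to\infty$ as $y\to0$, Eq. 9 with small $\tilde u$ excludes $u=0$. The bounds at $y=u$ follow by letting $\tilde u\to u$. If $u=1$ there is no larger option, but then $\sigma\le0$ and Eq. 9 is trivial. ∎

### A.3 The sampling learner

In this section the $a_i$ are independent, and $w$ exceeds a sufficiently large constant. That constant and all implied constants depend only on $\phi$ and $\psi$. Put $\varepsilon=w^{-1/2}$ and $t=\mathbb E\omega\ge w$. Notice that $H^*\ge v\ge1$ and $z\le1/w$.

**Lemma 3.**

*(i) $\rho_i=1+O(\varepsilon)$ for all $i$, $V=v+O(\varepsilon)$ and $H=H^*(1+O(\varepsilon))$.*

*(ii) For every breadth $x\in[0,1]$ of the new form, with $\mathcal E=\varepsilon H^*(z+e^{-H^*})$,*

$$V'-V=z+O(\mathcal E),\qquad H'-H=z(1-\log z-H^*)+O(\mathcal E).$$

*Proof.* We use two concentration estimates. First, let $X$ be a sum of independent Bernoulli variables with $|\mathbb EX-t|\le1$. For fixed real $b$, uniformly in $j\in[1,2]$,

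$$\big\|((X+j)/t)^b-1\big\|_2=O(t^{-1/2}).\tag{11}$$

On $\{t/2\le X\le2t\}$ this follows from the Lipschitz bound for the power function and $\operatorname{Var}X\le t+1$. The complement has exponentially small probability by Chernoff's bound, while every moment of $(X+j)^b$ is at most polynomial in $t$.

Second, $W$ is a sum of independent variables in $[0,1]$ with mean $w$. Hence $\|Y-1\|_4=O(\varepsilon)$, and $\{Y<1/2\}$ has measure at most $e^{-w/8}$. As $|\Lambda(y)|\le|y-1|+|y-1|^2$, we get

$$\|\Lambda((1-z)Y)\|_2=O(\varepsilon)\qquad(0\le z\le1/w).\tag{12}$$

*Part (i).* By independence and Eq. 11,

$$\theta_i=\mathbb E(1+\omega-a_i)^\psi=t^\psi(1+O(\varepsilon)).$$

So $T=t^\psi(1+O(\varepsilon))$, $\rho_i=1+O(\varepsilon)$, $K=O(\varepsilon)$ and $G=O(\varepsilon H^*)$. On $\{\omega\ge1\}$ we have $\omega^\psi=O((\omega+1)^\psi)$. The Cauchy–Schwarz inequality with Eqs. 11 and 12 then gives $D=O(\varepsilon)$. Now apply Eq. 8.

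*Part (ii): the change in $K$ and $G$.* The case $x=0$ is trivial. Let $x>0$ and $\xi=z+x/t$. For an old form, $\pi_i'=(1-z)\pi_i$ and

$$\theta_i'=\theta_i+x\psi\int_1^2\mathbb E(j+\omega-a_i)^{\psi-1}\,dj=\theta_i\left(1+\frac{\psi x}{t}+O(\varepsilon\xi)\right).$$

The new form has $\pi'_{\rm new}=z$ and $\theta'_{\rm new}=\mathbb E(1+\omega)^\psi=T(1+O(\varepsilon))$. Therefore

$$T'=T\left(1+\frac{\psi x}t+O(\varepsilon\xi)\right).$$

The common term $\psi x/t$ cancels in the ratios, so $\rho_i'=\rho_i+O(\varepsilon\xi)$ for old forms. Also $\rho'_{\rm new}=1+O(\varepsilon)$. Substitution in the definitions gives

$$K'-K=O(\varepsilon\xi),\qquad G'-G=O\big(\varepsilon(\xi H^*+h(z))\big).$$

*The change in $D$.* Put $\tilde Y=(1-z)Y$ and $\beta=z/x$, so that $z\le \beta\le1/w$. Then $Y'=\tilde Y+\beta a_{\rm new}$, and by independence

$$\begin{aligned}T'D'={}&\mathbb E[\omega^\psi\Lambda(\tilde Y)]+x\,\mathbb E\big[((\omega+1)^\psi-\omega^\psi)\Lambda(\tilde Y)\big]\\&+z\int_0^1\mathbb E\big[(\omega+1)^\psi(1+\log(\tilde Y+y\beta))\big]\,dy.\end{aligned}$$

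- The first term equals $(1-z)T(D+\log(1-z))=T(D-z+O(\varepsilon z))$.
- The second is $O(T\varepsilon x/t)$ by Eqs. 11 and 12, because $(\omega+1)^\psi-\omega^\psi=O((\omega+1)^{\psi-1})$ on $\{\omega\ge1\}$.
- In the third, the logarithm is $O(|Y-1|+1/w)$ on $\{Y\ge1/2\}$. On $\{Y<1/2\}$ its argument lies in $[yz,1]$, so its absolute value has integral at most $1+\log(1/z)$. By Cauchy–Schwarz, the term is $T\big(z+O(\varepsilon(z+h(z)))\big)$.

The terms $-Tz$ and $Tz$ cancel. Since $T'/T=1+O(\xi)$ and $D=O(\varepsilon)$, we obtain $D'-D=O(\varepsilon(\xi+h(z)))$.

*The size of the errors.* Jensen's inequality gives $t/w=\sum_i\pi_iu_i^{-\phi/k}\ge e^{\phi\ell/k}$. Because $1/k+\phi/k=1$,

$$\frac xt\le\frac{u^{1/k}(e^{-\ell})^{\phi/k}}{w}\le\frac{u+e^{-\ell}}{w}\le2z+e^{-H^*}.$$

Moreover, $\log y\le y-1$ at $y=e^{-H^*}/z$ gives

$$h(z)\le z(1-\log z)\le zH^*+e^{-H^*}.$$

Thus the changes in $K$, $G$ and $D$ are all $O(\mathcal E)$. Finally, $v'-v=z+O(z^2)$ and

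$$H^{*\prime}-H^*=h(z)-zH^*=z(1-\log z-H^*)+O(z^2).$$

Eq. 8 completes the proof. ∎

**Lemma 4.** *Suppose that the chosen breadth minimizes $V-H/c$, where $c\ge1$ and $c\,e^cH^*\le w^{1/10}$. Then $u>0$ and $\sigma=c+O(w^{-1/5})$.*

*Proof.* Put $z_0=e^{-H^*-c}$ and $z=\zeta z_0$. The value $\zeta=1$ is available, since $z_0\le1/(ew)\le1/(w+1)$. By Lemma 3, every option satisfies

$$c(V'-V)-(H'-H)=z_0\left[\zeta\log\zeta-\zeta+O\big(w^{-2/5}(1+\zeta)\big)\right].$$

Comparing the chosen option with $\zeta=1$ gives

$$(\sqrt\zeta-1)^2\le\zeta\log\zeta-\zeta+1=O\big(w^{-2/5}(1+\zeta)\big).$$

Hence $\zeta=1+O(w^{-1/5})$. By Eq. 7,

$$\sigma=(1-z)\big(c-\log\zeta-(v'-v)\big)=c+O(w^{-1/5}).\qquad∎$$

## Appendix B. Form degrees and frequency ranks

Sums without limits run over learning steps. Since $u\le1$ and $w$ never decreases, $w'/w$ is bounded and

$$q=(v'-v)(1+O(1/w)),\qquad \sum(v'-v)\,w^{-1/5}<\infty.\tag{13}$$

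The second statement follows by comparison with $\int e^{-v/5}dv$. The constant $C$ may change from line to line. In the inductions for (S), implied constants do not depend on the seed. The symbols $\sigma_n$ and $z_n$ refer to the step that adds $s_n$.

### B.1 Proof of Theorem 1

*Part (a).* Here $\kappa\le0$. Breadth zero is an option, so $V-\kappa H$ never increases. Hence $V\le V-\kappa H$ is bounded above. We have $V\ge v$ in (F) and $V\ge v-1$ in (S), so $w$ is bounded. Finally, $p_n(s_i)=\rho_iu_i/w_n$ with $1/2\le\rho_i\le2$.

*Part (b).* Put $c=1/\kappa\ge1$. We first show that $u>0$ and $\sigma\le C$ at every step, and that for large $w$

$$\sigma=c+O(w^{-1/5}).\tag{14}$$

In (F) this is Lemma 2. In (S) we show by induction that $\ell\le(c+1)v$, which is true for the seed. If it holds at some step, then

$$c\,e^cH^*\le c\,e^c(c+2)\log w\le w^{1/10}$$

by the choice of $w_*$. Lemma 4 gives Eq. 14. Eqs. 7 and 13 then give $\ell'-\ell\le(c+1)(v'-v)$, which closes the induction.

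Next, $w_n\to\infty$. Otherwise $\sum q<\infty$, so $\ell$ is bounded by Eq. 7. Then $u=e^{-\ell'-\sigma}$ is bounded away from zero, a contradiction.

By Eqs. 7, 13 and 14, the increments of $\ell-cv$ are eventually $O((v'-v)w^{-1/5})$. They are absolutely summable, so $\ell_n-cv_n$ has a finite limit $J$. With $B=e^{-J-c}$,

$$u_n=e^{-\ell_n-\sigma_n}\sim Bw_n^{-c},\qquad w_n^{1+c}-w_{n-1}^{1+c}\to(1+c)B.$$

Thus $w_n^{1+c}\sim(1+c)Bn$. Since $1/(1+c)=1-\alpha$, we conclude that

$$w_n\sim((1+c)B)^{1-\alpha}\,n^{1-\alpha},\qquad u_n\sim(1-\alpha)\,\frac{w_n}{n}.$$

The formulae for $x_i=u_i^{1/k}$ and $p_n(s_i)=\rho_iu_i/w_n$ follow, because $\rho_i=1+O(w_n^{-1/2})$. Also $V_n/H_n\sim v_n/H_n^*\to1-\alpha$, so $I_n/H_n\to\alpha/k=\gamma$. Ranks are treated in Section B.3. ∎

### B.2 Proof of Theorem 2

Now $v$ is bounded away from zero. Put $\chi=H^*/v=1+\ell/v$. Eq. 7 gives the identity

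$$v(\chi'-\chi)=q\sigma-(\chi'-1)(v'-v).\tag{15}$$

We claim that $u>0$ at every step, that $w_n\to\infty$, and that for large $w$

$$\sigma=\chi'(1+O(w^{-1/5})),\qquad \chi'-\chi=\frac{v'-v}{v}\left(1+O(\chi'w^{-1/5})\right).\tag{16}$$

The second estimate follows from the first by Eqs. 13 and 15.

*Setting (F).* The chosen form minimizes $V-\kappa'H$ with $\kappa'=V'/H'\ge1/\chi'>0$. Lemma 2 gives $u>0$ and $\sigma\le C\chi'$. By Eq. 15, $\chi'-\chi\le Cq\chi'$.

If $w$ were bounded, then $\sum q<\infty$, and this inequality would keep $\chi$ bounded. Then $\ell$ and $\sigma$ would be bounded above and $u$ bounded away from zero, a contradiction. So $w_n\to\infty$. Lemma 1 gives $V'=v'+O(1/w)$, and Lemma 2 gives Eq. 16.

*Setting (S).* We show by induction that $\chi\le2\log v$. The seed has $\chi\le2\le2\log v$. Suppose that the bound holds at some step. Since $H^{*\prime}\le H^*+\log2$, we have $\chi'\le\chi+1$. By Lemma 3(i), $c=H'/V'$ satisfies

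$$1\le c=\chi'(1+O(w^{-1/2}))\le2\log v+2.$$

Hence $c\,e^cH^*=O(v^3\log^2v)$, which is at most $w^{1/10}$ by the choice of $w_*$. Lemma 4 gives $u>0$ and Eq. 16. The latter implies

$$\chi'-\chi\le\frac{2(v'-v)}{v'}\le2\log v'-2\log v,$$

which closes the induction. As before, a bounded $w$ would bound $\ell$ and $\sigma$ and keep $u$ away from zero. So $w_n\to\infty$.

*Both settings.* Eq. 16 eventually gives $(1-e_n)\chi'\le\chi+(v'-v)/v$, where $e_n\ge0$ and $\sum e_n<\infty$ by Eq. 13. Hence $\chi_n=O(\log v_n)$, and so $\chi'w^{-1/5}\to0$. Using Eq. 16 again,

$$\chi_n\sim\log v_n,\qquad \sigma_n=\chi_n+o(1).$$

To relate these quantities to $n$, define $\Phi_n=e^{H_n^*+\chi_n}/\chi_n$. Since $z_n=e^{-H_n^*-\sigma_n}$, we have $z_n\chi_n\Phi_n\to1$. At the step that adds $s_n$,

$$\log\Phi_n-\log\Phi_{n-1}=(v'-v)+q\sigma+O\!\left(\frac{v'-v}{v}\right)\sim z_n\chi_n\to0.$$

Therefore $\Phi_n-\Phi_{n-1}\to1$ and $\Phi_n\sim n$. Taking logarithms gives $v_n\log v_n\sim\log n$. Consequently

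$$v_n\sim\frac{\log n}{\log\log n},\qquad \chi_n\sim\log\log n,\qquad z_n\sim\frac1{n\log\log n}.$$

In particular $v_n-v_{n-1}=o(1/n)$, so $w_n$ is slowly varying. So is

$$L(n):=nu_n\sim\frac{w_n}{\log\log n},$$

and $\log L(n)\sim v_n$. The formulae for $p_n(s_i)$ and $x_i$ follow as in Section B.1. Finally, $1-kI_n/H_n=V_n/H_n\sim1/\chi_n$, which also shows that $\lambda_n\to\lambda_c$. ∎

### B.3 Frequency ranks

In Theorems 1(b) and 2, the sequence $u_i$ is positive and regularly varying with index $-\alpha<0$, where $\alpha=1$ in Theorem 2. Such a sequence satisfies

$$\sup_{j\ge i}u_j\sim u_i\sim\min_{j\le i}u_j$$

(Bingham et al. 1987, Theorem 1.5.3). For $0<\eta<1$, it follows that

$$\sup_{j\ge(1+\eta)i}\frac{u_j}{u_i}\to(1+\eta)^{-\alpha}<1,\qquad \min_{j\le(1-\eta)i}\frac{u_j}{u_i}\to(1-\eta)^{-\alpha}>1.$$

Moreover, $p_n(s_j)=(1+O(w_n^{-1/2}))\,u_j/w_n$ uniformly in $j\le n$. For large $i$ and all $n\ge i$, the rank of $s_i$ therefore lies between $(1-\eta)i$ and $(1+\eta)i$. ∎

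### B.4 Proof of Theorem 3

All constants depend only on $\phi,\lambda,n_0,x_0$, and $\asymp$ denotes equality up to such constant factors. Put $c=1/\kappa\ge1$. Let $\mu$ be the degree of the new form and put $\tau=-\log u-\ell$, so that $\ell'-\ell=z\tau$.

Apply Lemma 2 to the degrees $\mu+1$ and $\mu-1$. The resulting $y$ satisfies $\log y=\log u+O(1/\mu)$, provided that $\mu\ge2$ in the second case. If $\mu=m$, then $\tau\le0$ and no upward comparison is needed. We obtain $\tau\le C$ at every step, and

$$\tau=c+O(1/w+1/\mu)\qquad\text{if }w\ge3kn_0\text{ and }\mu\ge2.\tag{17}$$

Choose constants $\bar w\ge3kn_0$ and $\bar\mu\ge2$ such that $\tau\ge1/2$ whenever $w\ge\bar w$ and $\mu\ge\bar\mu$.

*The first steps.* The seed has $x_0^k\le w\le n_0$ and $\ell\le k\log(1/x_0)$. At every step, $\ell'-\ell\le Cz\le C(v'-v)$. While $w<\bar w$, the quantity $\ell$ is thus bounded, and $u=e^{-\ell-\tau}$ is bounded away from zero. Hence the first index $n_1$ with $w_{n_1}\ge\bar w$ is bounded, as are $w_{n_1}$ and $\ell_{n_1}$. Also $u_i\asymp1$ for $i\le n_1$.

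*The power-law range.* Let $N\ge n_1$ be the first index with $\mu_{N+1}<\bar\mu$, allowing $N=\infty$ for now. Consider the steps $n\to n+1$ with $n_1\le n<N$. For these,

$$z\le2(\ell'-\ell),\qquad \frac1\mu=\frac{e^{(\ell+\tau)/k}}m\le \frac{Ce^{\ell/k}}m,\qquad e^{\ell'/k}\le e^{(\ell+\tau)/k}\le m.$$

Summing over them,

$$\sum\frac z\mu\le\frac Cm\sum(\ell'-\ell)\,e^{\ell/k}\le\frac{Ck}{m}\sum\big(e^{\ell'/k}-e^{\ell/k}\big)\le Ck.$$

Also $\sum z/w=\sum(1/w-1/w')\le1/\bar w$. By Eq. 17, the increments of $\ell-cv$ are $O(z/w+z/\mu)$. So $\ell_n-cv_n$ is bounded for $n_1\le n\le N$.

On these steps, then, $u_{n+1}\asymp w_n^{-c}$ and $w_{n+1}^{1+c}-w_n^{1+c}\asymp1$. Hence $w_n\asymp n^{1-\alpha}$ for $n_1\le n\le N$, and

$$\mu_i=m\,u_i^{1/k}\asymp m\,i^{-\gamma}\qquad\text{for all }i\le N.$$

In particular $N$ is finite, since $\mu_i\ge1$.

*The end of the range.* The bound $\tau\le C$ still holds at the next step, so

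$$\bar\mu>\mu_{N+1}\ge m\,e^{-(\ell_N+C)/k}\asymp mN^{-\gamma}.$$

Therefore $N\ge m^{1/\gamma}/C$. ∎
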